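\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\allowdisplaybreaks
\newcommand\given{\, |\, }
\newcommand\Prob{{\mathbb P}}
\newcommand\E{{\mathbb E}}
\newcommand\Z{{\mathbb Z}}
\newcommand\Q{{\mathbb Q}}
\newcommand\ii{{\rm i}}
\newcommand\strc{{\bf c}}
\newcommand\strf{{\bf f}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}{Example}[section]

\begin{document}
\begin{center}
{\bf \LARGE A sharp threshold for the uniformity of the arithmetic codeword,
for almost every Bernoulli source}

\bigskip
{\bf \large Claude. Autonomous unpublished manuscript}
\end{center}

\section*{Abstract}
An infinite-precision arithmetic coder receives $n$ independent bits, each
equal to 1 with a known probability $p$, and transmits the shortest binary
fraction in its final interval. Mahmoud and Rivertz showed that this number
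has a uniform limit, which describes any fixed number of its leading bits.
We describe the rest of the codeword. Erase its terminal 1 and its first
$k_n$ bits. For Lebesgue-almost every $p$, the total variation distance
between the remaining string and fair coin tosses of the same random length
tends to 0 if and only if $k_n-\frac12\log_2 n\to\infty$. The condition is
necessary for every $p\ne\frac12$.

For every $p\ne\frac12$, we also prove that the position of the final
interval is asymptotically uniform on the scale of its own length. This gives
the mean length of the codeword up to $o(1)$. When $\log_2(p/(1-p))$ is
irrational, the mean is $nH+\frac12-\frac1{\ln2}+o(1)$, where $H$ is the
entropy of the source.

\bigskip\noindent
{\bf Keywords:} Arithmetic coding, randomness extraction, total variation,
redundancy, transversality.

\bigskip\noindent
{\bf AMS subject classifications:} Primary: 68P30, 94A29.
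Secondary: 60C05, 60F05, 11K06.

\section{Arithmetic coding and fair bits}
A good compressor leaves little redundancy in its output, so one expects the
output to resemble tosses of a fair coin. We ask how literally this is true
of arithmetic coding.

The message consists of independent bits $B_1,\ldots,B_n$, with
$$\Prob(B_i=1)=p\in(0,1),\qquad \Prob(B_i=0)=q=1-p,$$
and entropy $H=-p\log_2p-q\log_2q$. The coder starts from $[0,1)$. On reading
a 0 it keeps the left fraction $q$ of its interval, and on reading a 1 it
keeps the right fraction $p$. The {\em codeword} is the binary fraction with
the fewest digits in the final interval $[X_n,Y_n)$. It is unique, since a
shorter fraction lies between any two of equal length. Its length is denoted
by $\Lambda_n$. Unless it is 0, in which case $\Lambda_n=0$, it has the form
$0.c_1c_2\ldots c_{\Lambda_n-1}1$.

Let $\strc_{n,k}=c_{k+1}\ldots c_{\Lambda_n-1}$, which is the empty string if
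$\Lambda_n\le k+1$. Let $\strf_{n,k}$ be obtained by replacing each bit of
$\strc_{n,k}$ with a fresh fair bit. Our object of study is the total
variation distance
$$d_n(k)=\sup_{\mathcal A}\big|\Prob(\strc_{n,k}\in\mathcal A)
          -\Prob(\strf_{n,k}\in\mathcal A)\big|,$$
where $\mathcal A$ ranges over all sets of finite strings.

\begin{example}
Take $p=\frac23$ and $n=3$. The codewords of length three come from the
messages $010$, $100$ and $110$, whose intervals are
$[\frac3{27},\frac5{27})$, $[\frac9{27},\frac{11}{27})$ and
$[\frac{15}{27},\frac{19}{27})$. These codewords are $0.001$, $0.011$ and
$0.101$. Given $\Lambda_3=3$, the string $\strc_{3,0}$ equals $00$, $01$,
$10$, $11$ with probabilities $\frac14$, $\frac14$, $\frac12$, $0$.
\end{example}

The main theorem of Mahmoud and Rivertz~\cite{MR} says that the codeword
converges almost surely to a Uniform~$[0,1]$ variable, whatever $p$ is; see
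also~\cite{SZF}. The same uniform variable underlies the interval algorithm
of Han and Hoshi~\cite{HH}. A comparison with it shows that the first $k$
bits of the codeword are nearly fair when $(nH-k)/\sqrt n\to\infty$. This
leaves more than $\sqrt n$ bits unaccounted for, and Hayashi~\cite{Hayashi}
showed that such a loss is unavoidable for outputs of fixed length when
$p\ne\frac12$. For complete outputs of variable length, Visweswariah,
Kulkarni and Verd\'u~\cite{VKV} proved that optimal codes produce fair bits
in the sense of divergence divided by $n$. That criterion is compatible with
a total variation distance tending to 1. Exactly fair strings of variable
length are produced by algorithms designed for the purpose, such as those of
Elias~\cite{Elias} and Peres; see~\cite{Garivier} for recent work. The
algorithm of Elias yields $nH-\frac12\log_2n+O(1)$ bits on average.

Our main result, Theorem~\ref{Th:main}, is that for Lebesgue-almost every $p$,
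$$d_n(k_n)\to0\qquad\mbox{if and only if}\qquad
  k_n-\tfrac12\log_2n\to\infty .$$
For such $p$, the arithmetic coder itself is an asymptotically fair
extractor. It needs no seed and no hashing, and its yield falls short of
that of Elias by an arbitrarily slowly growing amount.

The other results hold for every $p\ne\frac12$. The condition on $k_n$ is
necessary (Theorem~\ref{Th:converse}). The uniform limit of~\cite{MR} holds
conditionally on the number of ones in the message, and jointly with a
second, independent uniform limit on the scale of the last bits
(Theorem~\ref{Th:local}). This determines $\E[\Lambda_n]$ up to $o(1)$
(Corollary~\ref{Cor:length}). Results of that precision are known for Shannon
and Huffman codes~\cite{Szpankowski}, and for an idealized arithmetic code
whose length is a rounded logarithm of a probability~\cite{DHS}. In our
problem the length also depends on the position of the interval.

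Several ideas are borrowed. In Section~3 we bound a characteristic function
by conditioning on sums of pairs, as Tao~\cite{Tao} did for the Syracuse
random variables, and we use the trace argument from the theory of Pisot
numbers~\cite{Salem}. In Section~4 we integrate over $p$, following the
transversality method of Solomyak~\cite{Solomyak} and Peres and
Schlag~\cite{PS}. Transversality can fail here. We control its failure by
resampling the tail of a random series near a double zero, an idea related
to the work of Michelen and Yakir~\cite{MY}.

\section{Notation}
We write $\{x\}$ for the fractional part of $x$, $\|x\|$ for its distance to
$\Z$, and $e(x)=e^{2\pi\ii x}$. The Lebesgue measure of a set $E$ is $|E|$.
Functions on $[0,1)$ are extended periodically. The letters $c,C$ denote
positive constants that may change from line to line, and $n$ is always large.

A word $w$ sends the coder to a {\em cylinder} $[X_p(w),X_p(w)+L_p(w))$,
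whose {\em level} is the length of $w$. Here $L_p(w)$ is the probability of
$w$, and
\begin{equation}\label{Eq:X}
X_p(w)=\sum_{i:\,w_i=1}(1-p)\,L_p(w_1\ldots w_{i-1}).
\end{equation}
The cylinders containing $x\in[0,1)$ define its {\em digits}. The digits are
shifted by the map $T$, where $Tx=x/q$ for $x<q$ and $Tx=(x-q)/p$ otherwise.
If $x$ is uniform, its first $j$ digits are distributed as $B_1,\ldots,B_j$,
and $T^jx$ is uniform and independent of them. We therefore regard
$$S_j=B_1+\cdots+B_j,\qquad L_j=p^{S_j}q^{j-S_j}$$
also as functions of $x$. Finally, put
$$N_n=\lceil-\log_2L_n\rceil,\qquad \theta_n=N_n+\log_2L_n=\{\log_2L_n\}.$$
Note that $\Lambda_n\le N_n$ and $N_n\ge cn$.

\section{Probabilistic analysis of the last bits}
In this section $p$ is fixed, and the constants may depend on it.

\begin{theorem}\label{Th:local}
Let $p\ne\frac12$, and fix an integer $j\ge0$. The conditional law of
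$\big(X_n,\{2^{N_n-j}X_n\}\big)$ given $S_n$ converges weakly, in
probability, to the uniform law on $[0,1]^2$.
\end{theorem}
\begin{proof}
It suffices to show that $\E[e(\xi X_n)\given S_n]\to0$ in probability, where
$\xi=h_1+h_22^{N_n-j}$ and $(h_1,h_2)\in\Z^2$ is fixed and nonzero. Given
$S_n=s_n$, with $s_n/n\to p$, any fixed number of bits are asymptotically
independent Bernoulli$(p)$ variables. This settles the case $h_2=0$, since
$X_M$ is within $\max(p,q)^M$ of $X_n$ and also of a uniform variable.

Let $h_2\ne0$. Group the last $2M$ bits into pairs, numbered from the end,
and call the pairs 01 and 10 {\em mixed}. Let $R_i=L_{n-2i}/L_n$. Changing
pair $i+1$ from 01 to 10 adds $L_nR_i$ to $X_n$, by~(\ref{Eq:X}). Given the
earlier bits and the sums of the pairs, the orientations of the mixed pairs
are independent and fair. Since $\xi L_n=h_22^{\theta_n-j}+o(1)$, we obtain
\begin{equation}\label{Eq:Phi}
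\E\big|\E[e(\xi X_n)\given S_n]\big|
   \le\E\big[\Phi_M(h_22^{\theta_n-j})\big]+o(1),
\end{equation}
where
$$\Phi_M(y)=\E\prod_{\substack{0\le i<M\\ \text{pair $i+1$ mixed}}}
       |\cos(\pi yR_i)|.$$
The last expectation refers to an infinite sequence of independent pairs.
Thus $R_0=1$, and the ratios $R_{i+1}/R_i$ are independent, with values
$p^{-2},(pq)^{-1},q^{-2}$. The continuous functions $\Phi_M$ decrease to a
limit $\Phi$.

{\em Suppose $\log_2(p/q)$ is irrational.} For each integer $h\ne0$,
$$|\E[e(h\theta_n)]|=|q+p\,e(h\log_2(p/q))|^n\to0,$$
so $\theta_n$ is asymptotically uniform. By~(\ref{Eq:Phi}), it is enough to
prove that $\Phi=0$ almost everywhere. Fix a sequence with infinitely many
mixed pairs. On the set of $y$ where the infinite product is positive,
$\cos(2\pi yR_i)\to1$ along the indices in the product. Since $R_i\to\infty$,
the Riemann--Lebesgue lemma shows that this set is null. Fubini's theorem
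finishes this case.

{\em Suppose $\log_2(p/q)$ is rational.} By~(\ref{Eq:Phi}) and Dini's
theorem, it is enough to prove that $\Phi(y)=0$ for all $y\ne0$. Assume that
the infinite product is positive with positive probability. Let $\mathcal S$
be the multiplicative monoid generated by $p^{-2},(pq)^{-1},q^{-2}$, and let
$g\in\mathcal S$. Given the first $i$ pairs, there is a probability at least
$c(g)>0$ that the next pairs multiply $R_i$ by $g$ and are followed by a
mixed pair. By L\'evy's zero--one law, almost surely on the event that the
product is positive,
\begin{equation}\label{Eq:near}
\|yR_ig\|\to0\qquad\mbox{for every }g\in\mathcal S.
\end{equation}
Fix such a sequence, with infinitely many mixed pairs.

The set $\mathcal S$ spans the number field $\Q(p)$ over $\Q$, so it contains
a basis. Define $\gamma_i\in\Q(p)$ by requiring the trace
${\rm Tr}(\gamma_ig)$ to be the integer nearest to $yR_ig$, for each $g$ in
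this basis. For any fixed $g\in\mathcal S$, the same equality holds for large
$i$. Indeed, by~(\ref{Eq:near}), an integer linear relation between $g$ and
the basis passes to the nearest integers. It follows that
$\gamma_{i+1}=\gamma_iR_{i+1}/R_i\ne0$ for large $i$.

The $\gamma_i$ lie in the lattice dual to the basis. They are therefore
bounded in an extension $|\cdot|_2$ of the 2-adic absolute value to $\Q(p)$.
But $|p/q|_2\ne1$, so one of $1/p=1+q/p$ and $1/q=1+p/q$ has absolute value
1, and the other has absolute value greater than 1. Hence
$|R_i|_2\to\infty$, a contradiction.
\end{proof}

The value $p=\frac12$ has to be excluded, since then $2^{N_n}X_n$ is an
integer.

\subsection{The length of the codeword}
\begin{lemma}\label{Lm:tail}
For all integers $\ell,j\ge0$,
$$\Prob(\Lambda_n=\ell,\ N_n=\ell+j)\le 4\cdot2^{-j}\,
      \Prob(|N_n-\ell|\le Cj).$$
Consequently, $\Prob(N_n-\Lambda_n=j)\le C(j+1)2^{-j}$.
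\end{lemma}
\begin{proof}
We may assume $j\ge1$. A message in the event has probability in
$[2^{-\ell-j},2^{1-\ell-j})$. Its longest prefix of probability at least
$2^{-\ell}$ omits $O(j)$ bits. The cylinder of that prefix is therefore
contained in the set $E=\{x:|N_n(x)-\ell|\le Cj\}$. So, $E$ has measure at
least $2^{-\ell}$ within distance $2^{-\ell}$ of the codeword. Distinct
messages in the event have distinct codewords in $2^{-\ell}\Z$, so there are
at most $2^{\ell+1}|E|$ of them. This proves the first bound. Summing over
$\ell$ gives the second.
\end{proof}

The prefix-free version of the algorithm transmits the name of a largest
dyadic interval inside $[X_n,Y_n)$. Let $\Lambda_n^*$ be the length of that
name.

\begin{cor}\label{Cor:length}
Let $p\ne\frac12$. For each $j\ge1$, the difference
$\Prob(N_n-\Lambda_n\ge j\given S_n)-2^{\theta_n-j}$ tends to 0 in
probability. Moreover,
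$$\E[\Lambda_n]=nH+\E[\theta_n-2^{\theta_n}]+o(1),\qquad
  \E[\Lambda_n^*]=\E[\Lambda_n]+2+o(1).$$
If $\log_2(p/q)$ is irrational, then
$\E[\Lambda_n]-nH\to\frac12-\frac1{\ln2}\approx-0.9427$.
\end{cor}
\begin{proof}
We have $\Lambda_n\le N_n-j$ exactly when $[X_n,Y_n)$ meets $2^{j-N_n}\Z$.
This confines $\{2^{N_n-j}X_n\}$ to an arc of length $2^{\theta_n-j}$
determined by $S_n$. Weak convergence to the uniform law is uniform over
arcs, so Theorem~\ref{Th:local} gives the first claim. Lemma~\ref{Lm:tail}
allows us to sum over $j$, and $\E[N_n]=nH+\E[\theta_n]$. Likewise,
$\Lambda_n^*$ equals $N_n$ when $\{2^{N_n}X_n\}$ lies in an arc of length
$2^{\theta_n}-1$, and equals $N_n+1$ otherwise. In the irrational case
$\theta_n$ is asymptotically uniform, which gives the constant.
\end{proof}

\section{The correlations}
Erasing $k$ leading bits amounts to averaging over shifts by multiples of
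$2^{-k}$. We must therefore compare the digits of $x$ with those of a shifted
point. We do this on average over $p$.

Fix $\alpha\in(0,\frac14)$ and let $p$ range over $J=[\alpha,1-\alpha]$. The
constants now depend on $\alpha$, but not on $p$. Put
$D=\lceil\ln^2n\rceil$. A quantity is {\em negligible} if it is
$O(e^{-cD})$; it is then smaller than every negative power of $n$.

Given $p$, the {\em label} of $x$ is the pair $(u,v)$, where $u$ consists of
the first $2n$ digits of $x$ and $v=T^{2n}x$. Thus $x=x_{u,v}(p)$, for the
polynomial
$$x_{u,v}(z)=X_z(u)+L_z(u)\,v .$$
For a word $w$ of any length $j$ and $p\in J$, we have
$L_p(w)\le(1-\alpha)^j$. Differentiating~(\ref{Eq:X}) gives
\begin{equation}\label{Eq:deriv}
|\partial_p\ln L_p(w)|\le j/\alpha,\qquad
|x_{w,v}'(p)|+|x_{w,v}''(p)|\le C .
\end{equation}

Let $\nu=2$ or $\nu=4$. To points $x_1,\ldots,x_\nu$ with labels $(u_i,v_i)$
we attach
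$$\Delta(z)=\sum_{i=1}^\nu(-1)^{i-1}x_{u_i,v_i}(z).$$
Let $\Prob_p$ be the law of the labels of $\nu$ independent uniform points.
Its density is $W=\prod_iL_p(u_i)$, with respect to counting measure in the
$u_i$ and Lebesgue measure in the $v_i$. Let $\mu_\sigma$ be the measure
under which $p$ has Lebesgue measure on $J$, the points
$x_1,\ldots,x_{\nu-1}$ are independent and uniform, and $x_\nu$ is determined
by $\Delta(p)\equiv\sigma\pmod1$. Given $p$, the point $x_\nu$ is also
uniform. Moreover,
\begin{equation}\label{Eq:disint}
\int_0^1\mu_\sigma\,d\sigma=dp\;\Prob_p .
\end{equation}
{\em In the next subsection, lower bounds on $\|\sigma\|$ are required only
when $\nu=2$.}

\subsection{Averaging over the bias}
We show that a small change of $\sigma$ can usually be traded for a small
change of $p$. For this, $\Delta'(p)$ must rarely be very small.

Let $\Omega_s$ be the open $s$-neighborhood of $[0,1]$ in the complex plane.
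Call $\Delta$ {\em regular} if $|\Delta|\le e^D$ on $\Omega_{\alpha/4}$, and
one of its Taylor coefficients at $z=1$, of orders $1,\ldots,D$, has modulus
at least 1.

\begin{lemma}\label{Lm:remez}
Let $\Delta$ be regular, $y>0$, and let $I\subset[0,1]$ be a nondegenerate
interval. Then
\begin{align}
|\{p\in I:|\Delta'(p)|\le y\}|
   &\le C|I|\,\big(y/\sup\nolimits_I|\Delta'|\big)^{c/D},\label{Eq:R1}\\
|\{p\in[0,1]:|\Delta'(p)|\le y\}|&\le Cy^{c/D}.\label{Eq:R2}
\end{align}
\end{lemma}
\begin{proof}
By Cauchy's estimates, $|\Delta'|\le Ce^D$ on $\Omega_{\alpha/8}$, and
$|\Delta'(z_*)|\ge e^{-CD}$ for some $z_*$ with $|z_*-1|=\alpha/16$. Map
$\Omega_{\alpha/8}$ conformally to the unit disk, sending $z_*$ to 0. The
image of $[0,1]$ lies in a centered disk of radius $s=s(\alpha)<1$. By
Jensen's formula, $\Delta'$ has $O(D)$ zeros in the disk of radius $(1+s)/2$.
Divide by their Blaschke product for that disk. The quotient has no zeros
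there, and its modulus is at most $Ce^D$ throughout and at least $e^{-CD}$ at
the center. By Harnack's inequality, its modulus is at least $e^{-CD}$ on the
disk of radius $s$. On $[0,1]$, each Blaschke factor is comparable to the
distance to its zero. Thus
$$e^{-CD}|P|\le|\Delta'|\le e^{CD}|P|\qquad\mbox{on }[0,1],$$
for a monic polynomial $P$ of degree $O(D)$.

The Remez inequality (see~\cite{BE}, Section~5.1) gives
$\sup_I|P|\le(4|I|/|E|)^{\deg P}\sup_E|P|$ for measurable $E\subset I$. It
extends to complex coefficients by taking the real part of a unimodular
multiple of $P$. This proves~(\ref{Eq:R1}). A monic polynomial satisfies
$\sup_{[0,1]}|P|\ge4^{-\deg P}$, and~(\ref{Eq:R2}) follows.
\end{proof}

\begin{lemma}\label{Lm:regular}
Uniformly for $\|\sigma\|\ge n^{-3}$, the measure
$\mu_\sigma(\Delta\mbox{ is not regular})$ is negligible.
\end{lemma}
\begin{proof}
Fix $p\in J$. On $\Omega_{\alpha/2}$ we have $p|z|+q|1-z|\le1-\alpha/2$.
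Each $x_i$ is uniform, so~(\ref{Eq:X}) gives $\E|\Delta(z)|\le C$ there. By
the mean value inequality, $\E\sup_{\Omega_{\alpha/4}}|\Delta|\le C$.
Markov's inequality takes care of the first requirement.

Write the digits of a uniform point as $1^{r_0}0\,1^{r_1}0\ldots$. The $r_j$
are independent, with $\Prob(r_j\ge h)=p^h$. Outside a negligible event,
each $u_i$ contains more than $D$ zeros. For such a word,
$$x_{u,v}(z)=\sum_{j<D}(1-z)^jz^{r_0+\cdots+r_{j-1}}(1-z^{r_j})
      +O\big((1-z)^{D+1}\big)\qquad(z\to1).$$
For $j<D$, the coefficient of $(1-z)^{j+1}$ is therefore $r_j$ plus an
integer determined by $r_0,\ldots,r_{j-1}$. So, the second requirement fails
only if the coefficients of $\Delta$ of orders $1,\ldots,D$ all vanish.

For $\nu=2$, this forces $x_1$ and $x_2$ to share their first $D$ digits.
Then $\|\sigma\|\le(1-\alpha)^D<n^{-3}$, which is excluded.

For $\nu=4$, write $r_j^{(i)}$ for the runs of $x_i$. The vanishing forces
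$r_j^{(4)}=r_j^*$ for all $j<D$, where
$$r_j^*=r_j^{(1)}-r_j^{(2)}+r_j^{(3)}+f_j$$
and the integer $f_j$ is determined recursively by the runs of $x_1,x_2,x_3$
of index less than $j$. Choose an integer $K$ with
$(1-\alpha)^K\le\alpha^2/2$. If $f_j\ge K$, then $r_j^{(1)}>K$ and
$r_j^{(2)}=0$ imply $r_j^*>2K$. If $f_j<K$, then $r_j^{(2)}\ge K$ and
$r_j^{(1)}=r_j^{(3)}=0$ imply $r_j^*<0$. The first three points are
independent. Hence, given their earlier runs, $r_j^*\notin[0,2K]$ with
probability at least $\alpha^2p^K$. On the other hand, the $r_j^{(4)}$ fall
outside $[0,2K]$ independently, each with probability
$p^{2K+1}\le\alpha^2p^K/2$. Apply Azuma's inequality to each of the two
sequences. Their numbers of terms outside $[0,2K]$, among the first $D$, are
equal with probability at most $2e^{-cD}$.
\end{proof}

We use three scales:
$$\rho=e^{-D^5},\qquad \eta=e^{-D^3}\rho,\qquad b=e^D\rho .$$

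\begin{lemma}\label{Lm:critical}
Uniformly for $\|\sigma\|\ge n^{-2}$, the measure
$\mu_\sigma(|\Delta'(p)|\le2\eta)$ is negligible.
\end{lemma}
\begin{proof}
{\em Step 1: Relaxing the constraint.} Given $p$, partition $[0,1)$ into the
maximal cylinders of length at most $\eta$. They have lengths at least
$\alpha\eta$ and levels $O(D^5)$. Replace $x_\nu$ by $x_\nu-\tau$, where
$0\le\tau\le e^{-D}\eta$. This turns $\mu_\sigma$ into $\mu_{\sigma+\tau}$.
Except with probability $O(e^{-D})$, the point stays in its cylinder, and
then $\Delta'(p)$ changes by $O(D^5\eta)$, by~(\ref{Eq:deriv}). Average over
$\tau$, and use Lemma~\ref{Lm:regular} and~(\ref{Eq:disint}). Up to a
negligible term, the measure in question is at most
$e^D\eta^{-1}\int_J\Prob_p(\mathcal E_p)\,dp$, where
$$\mathcal E_p=\big\{\Delta\mbox{ is regular},\
     \|\Delta(p)-\sigma\|\le\eta,\ |\Delta'(p)|\le e^D\eta\big\}.$$

Divide $J$ into closed intervals $J_0$ with lengths between $1/(2n)$ and
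$1/n$, and pick $p_0\in J_0$. By~(\ref{Eq:deriv}), $L_p(w)$ and $L_{p_0}(w)$
agree up to constant factors, for $p\in J_0$ and all words of length at most
$2n$. So do $\Prob_p$ and $\Prob_{p_0}$. It is therefore enough to show that
\begin{equation}\label{Eq:goal}
\E_{p_0}\big|\{p\in J_0:\mathcal E_p\mbox{ occurs}\}\big|
     \le Ce^{-cD^2}\eta\,|J_0| .
\end{equation}

{\em Step 2: Separating a tail.} Let $w$ be the shortest prefix of $u_\nu$
with $L_{p_0}(w)\le\rho$. Its length is $O(D^5)$. Let $\mathcal G$ be
generated by $w$ and the first $\nu-1$ labels. Then
$$\Delta(z)=\Delta_0(z)-L_z(w)V(z),$$
where $\Delta_0$ is $\mathcal G$-measurable, and $V$ is the polynomial of the
rest of the last label. On $J_0$,
\begin{equation}\label{Eq:close}
|\Delta-\Delta_0|\le C\rho,\qquad |\Delta'-\Delta_0'|\le CD^5\rho\le b .
\end{equation}
Given $\mathcal G$, the variable $V(p)$ is uniform under $\Prob_p$. Hence,
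under $\Prob_{p_0}$, the conditional density of $\Delta(p)$ is at most
$C/\rho$, for every $p\in J_0$.

Let $\mathcal I$ be the family of those nondegenerate components of
$\{p\in J_0:|\Delta_0'(p)|\le2b\}$ that have length at most $\eta/(3b)$. This
family is $\mathcal G$-measurable. On any component, $|\Delta'|\le3b$. If
$\Delta$ is regular, then~(\ref{Eq:R2}) bounds the length of each component
by $Ce^{-cD^4}<\eta/(3b)$. Thus $\mathcal I$ covers the set
in~(\ref{Eq:goal}), up to finitely many points.

{\em Step 3: The contribution of a component.} An interval $I\in\mathcal I$
is shorter than $J_0$. So, it has an endpoint $p_I$ with
$|\Delta_0'(p_I)|=2b$, and then $|\Delta'(p_I)|\ge b$. By~(\ref{Eq:R1}), the
part of $I$ on which $\mathcal E_p$ occurs has measure at most
$$C|I|(\eta/\rho)^{c/D}=C|I|e^{-cD^2}.$$
Since $\Delta$ varies by at most $\eta$ on $I$, this part is empty unless
$\|\Delta(p_I)-\sigma\|\le2\eta$. Given $\mathcal G$, the latter event has
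probability at most $C\eta/\rho$. It is impossible unless
$\|\Delta_0(p_I)-\sigma\|\le C\rho$. In that case~(\ref{Eq:close}) gives
$\|\Delta(p)-\sigma\|\le C'\rho$ throughout $I$, whatever the tail is. Summing
over the disjoint intervals $I$, we bound the left side of~(\ref{Eq:goal}) by
$$Ce^{-cD^2}\,\frac\eta\rho\int_{J_0}
   \Prob_{p_0}\big(\|\Delta(p)-\sigma\|\le C'\rho\big)\,dp .$$
The integrand is $O(\rho)$, because $\{\Delta(p)\}$ is uniform under
$\Prob_p$. This proves~(\ref{Eq:goal}).
\end{proof}

\begin{lemma}\label{Lm:smooth}
Let $A$ be a function of $p$ and the $\nu$ labels, with $|A|\le1$. Suppose
that $A$ is continuous in the $v_i$, vanishes when $p$ is an endpoint of $J$,
and, for fixed labels, is Lipschitz in $p$ with constant $\beta\ge1$. Put
$M(\sigma)=\int A\,d\mu_\sigma$. For $\|\sigma\|\ge n^{-1}$ and
$|\tau|\le n^{-2}$,
$$|M(\sigma+\tau)-M(\sigma)|\le Ce^{-cD}+\beta e^{3D^5}|\tau| .$$
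\end{lemma}
\begin{proof}
Fix a smooth function $0\le\chi\le1$ that vanishes on $[-1,1]$ and equals 1
outside $[-2,2]$. Let $A_1=A\,\chi(\Delta'(p)/\eta)$ and
$M_1(\sigma)=\int A_1\,d\mu_\sigma$. By Lemma~\ref{Lm:critical}, $M-M_1$ is
negligible at $\sigma$ and at $\sigma+\tau$. The function $M_1$ is continuous
by dominated convergence, since $x_\nu$ is almost never an endpoint of a
cylinder.

Let $\varphi$ be smooth and periodic. Using~(\ref{Eq:disint}) and integrating
by parts in $p$, with the labels fixed, we get
\begin{align*}
\int_0^1\varphi'M_1
  &=\sum_u\int\!\!\int_J\varphi'(\Delta(p))\,A_1W\,dp\,dv\\
  &=-\sum_u\int\!\!\int_J\varphi(\Delta(p))\,
      \partial_p\Big(\frac{A_1W}{\Delta'}\Big)\,dp\,dv .
\end{align*}
By~(\ref{Eq:deriv}), the last derivative has modulus at most
$$C\big((\beta+n)\eta^{-1}+\eta^{-2}\big)W\le\beta e^{3D^5}W.$$
As $\{\Delta(p)\}$ is uniform under $\Prob_p$, it follows that
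$|\int_0^1\varphi'M_1|\le\beta e^{3D^5}\int_0^1|\varphi|$. Hence $M_1$ is
Lipschitz with constant $\beta e^{3D^5}$.
\end{proof}

\subsection{Decay of the correlations}
Fix an integer $r\ge1$, on which the constants may now depend. Let $\psi$ be
one of the two functions
$$\psi_0={\bf 1}_{[0,q^r)}-q^r,\qquad \psi_1=1 .$$
For $|t|\le\pi$, define
$$G_j(x)=e^{\ii tS_j(x)}\psi(T^jx),\qquad
  \Gamma(\sigma)=\int_0^1G_n(x)\overline{G_n(x-\sigma)}\,dx .$$
Call $(\psi,t)$ {\em oscillating} if $\psi=\psi_0$ or $|t|\ge n^{-0.45}$. Let
$\omega(p)$ be the distance from $p$ to the complement of $J$.

\begin{lemma}\label{Lm:corr}
The following hold uniformly in $t$ and in $\|\sigma\|\ge1/n$.
\begin{enumerate}
\item[(a)] If $\psi=\psi_1$, then
$\big|\int_J\omega\,\big(\Gamma(\sigma)-|\int_0^1G_n|^2\big)\,dp\big|
   \le C|t|D^7+Ce^{-cD}$.
\item[(b)] If $(\psi,t)$ is oscillating, then
$\int_J\omega\,|\Gamma(\sigma)|\,dp$ is negligible.
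\end{enumerate}
\end{lemma}
\begin{proof}
Put $m=\lfloor n^{0.95}\rfloor$ and $\delta=e^{-D^6}$, and let
$j\in\{m,n\}$. Up to a negligible fraction, any arc of length $\delta$ is a
union of cylinders of level $D^7$. The mean of $G_j$ on such a cylinder, if
its word has $s$ ones, is
\begin{equation}\label{Eq:mean}
e^{\ii ts}(q+pe^{\ii t})^{j-D^7}\int_0^1\psi .
\end{equation}

(a) Apply Lemma~\ref{Lm:smooth} with $\nu=2$ and
$A=\omega\,G_n(x_1)\overline{G_n(x_2)}$. At a negligible cost, we may replace
$\Gamma(\sigma)$ by its average over $[\sigma,\sigma+\delta]$. This replaces
the second factor in $\Gamma$ by its mean over an arc of length $\delta$. The
claim follows, since~(\ref{Eq:mean}) with $j=n$ differs from $\int_0^1G_n$ by
$O(|t|D^7)$.

(b) {\em Step 1: The Fourier transform of $G_m$ is small.} Apply
Lemma~\ref{Lm:smooth} with $\nu=4$, $\sigma=0$, and
$$A=\omega\,G_m(x_1)\overline{G_m(x_2)}\,G_m(x_3)\overline{G_m(x_4)},$$
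for which $\beta=O(1)$. We have
$M(0)=\int_J\omega\sum_{h\in\Z}|\widehat G_m(h)|^4\,dp$. Since
$|q+pe^{\ii t}|\le e^{-ct^2}$, the mean~(\ref{Eq:mean}) with $j=m$ is
negligible in the oscillating case. So is the average of $M$ over
$[0,\delta]$, and hence so is $M(0)$. Expanding $G_m$ in its Fourier series
and using H\"older's inequality, we get
$$\kappa(p):=\sup_{\xi\in\mathbb R}\Big|\int_0^1G_m(x)e(-\xi x)\,dx\Big|
  \le C\sup_\xi\sum_h\frac{|\widehat G_m(h)|}{1+|\xi-h|}
  \le C\Big(\sum_h|\widehat G_m(h)|^4\Big)^{1/4}.$$
Therefore $\int_J\omega\kappa\,dp$ is negligible.

{\em Step 2: Localization.} For a cylinder $I$ of level $n-m$, let
$$K_I(\sigma)=\frac1{|I|}\Big|\int_IG_n(z)\overline{G_n(z-\sigma)}\,dz\Big|,
 \qquad K(\sigma)=\sum_I|I|K_I(\sigma)\ge|\Gamma(\sigma)| .$$
We express $K$ through labels. Let $x_1$ be uniform, let
$x_2=\{x_1-\sigma\}$, and put $\lambda=L_{n-m}(x_1)/L_{n-2m}(x_2)$. The mean
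of $\ln\lambda$ is $-mH\ln2$. Hoeffding's inequality, applied to each point
separately, shows that $e^{-m}\le\lambda\le e^{-cm}$, except with probability
$O(e^{-cm^2/n})$. Also $\|T^{n-2m}x_2\|>e^{-cm}$, except with probability
$2e^{-cm}$. Outside these events, if $I$ contains $x_1$, then $I-\sigma$ lies
modulo 1 in a single cylinder of level $n-2m$. Rescaling gives
\begin{equation}\label{Eq:K}
K_I(\sigma)=\Big|\int_0^1G_m(s)\,
 \overline{G_{2m}\big(T^{n-2m}x_2+\lambda(s-T^{n-m}x_1)\big)}\,ds\Big| .
\end{equation}
Let $A$ be $\omega(p)$ times the right side of~(\ref{Eq:K}), with $\lambda$
replaced by the nearest point of $[e^{-m},1]$. This is a function of $p$ and
the two labels. For every $\sigma$, the corresponding $M(\sigma)$ differs
negligibly from $\int_J\omega K(\sigma)\,dp$.

Fix the labels and vary $p$. By~(\ref{Eq:deriv}), the points $T^{n-m}x_1$ and
$T^{n-2m}x_2$ move with speed $O(1)$, and the truncated $\lambda$ with speed
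$O(n)$. The functions $G_m$ and $G_{2m}$ have $O(4^m)$ steps per period, whose
endpoints and values move with speed $O(1)$. The slope of the affine map
in~(\ref{Eq:K}) is at least $e^{-m}$, so the jumps of the integrand move with
speed $O(ne^m)$. Hence $A$ is Lipschitz in $p$ with constant
$\beta=e^{Cm}$. For the same reason it is continuous in $v_1,v_2$. With
$\delta_1=\exp(-n^{0.97})$, Lemma~\ref{Lm:smooth} gives
\begin{equation}\label{Eq:avg}
\int_J\omega K(\sigma)\,dp\le
 \int_J\omega\,\frac1{\delta_1}\int_0^{\delta_1}K(\sigma+\tau)\,d\tau\,dp
 +Ce^{-cD}.
\end{equation}

{\em Step 3: Averaging the shift.} Each $I$ has
$|I|\le(1-\alpha)^{n-m}<\delta_1$. Cover $[0,\delta_1]$ by at most
$2\delta_1/|I|$ intervals of length $|I|$. As $\tau$ runs over one of them,
$K_I(\sigma+\tau)$ takes the form $|\int_0^1G_m(s)F(s+s')\,ds|$, where $s'$
runs over $[0,1]$, and $F$ is supported on $[0,2]$ with $|F|\le1$. By
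Plancherel's theorem, the integral of its square over $s'$ is at most
$2\kappa(p)^2$. The average over $\tau$ in~(\ref{Eq:avg}) is thus at most
$C\kappa(p)$, and Step~1 completes the proof.
\end{proof}

\subsection{The second moments}
Let $\Pi_kf(x)=2^{-k}\sum_{0\le h<2^k}f(x+h2^{-k})$. This is the orthogonal
projection of $L^2[0,1)$ onto the functions of period $2^{-k}$. Put
\begin{equation}\label{Eq:Q}
Q_{n,k}(t)=\int_0^1\Big|\Pi_kG_n-\int_0^1G_n\Big|^2dx
  =2^{-k}\sum_{0\le h<2^k}\Gamma(h2^{-k})-\Big|\int_0^1G_n\Big|^2 .
\end{equation}
This quantity is nonincreasing in $k$.

\begin{lemma}\label{Lm:second}
For almost every $p\in(0,1)$, for each $r\ge1$ and both choices of $\psi$,
$$\int_{-\pi}^\pi Q_{n,k}(t)\,dt\le2\pi\,2^{-k}+o(n^{-1/2}),$$
uniformly over $k$ with $\sqrt n\le2^k\le n$.
\end{lemma}
\begin{proof}
It suffices to treat one $r$ and almost every $p\in J$. For oscillating
$(\psi,t)$, use
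$$Q_{n,k}(t)\le2^{-k}+2^{-k}\sum_{0<h<2^k}|\Gamma(h2^{-k})| .$$
Integrate the last term over these $t$, sum over the permitted $k$, and call
the result $Z_n(p)$. By Lemma~\ref{Lm:corr}(b),
$\sum_n\sqrt n\int_J\omega Z_n\,dp<\infty$. Hence $Z_n=o(n^{-1/2})$ almost
everywhere on $J$.

There remains the case $\psi=\psi_1$, $|t|<n^{-0.45}$. Let $n'$ be the
largest fourth power not exceeding $n$, and let
$k'=\lfloor\frac12\log_2n'\rfloor\le k$. The squared $L^2$ distance between
$G_n$ and $e^{\ii tp(n-n')}G_{n'}$ is at most $t^2(n-n')\le Ct^2n^{3/4}$.
Consequently,
$$Q_{n,k}(t)\le2Q_{n',k'}(t)+Ct^2n^{3/4}.$$
The last term integrates to $O(n^{-0.6})$. By~(\ref{Eq:Q}) and
Lemma~\ref{Lm:corr}(a), applied with $n'$ in place of $n$,
$$\int_J\omega\,\sqrt{n'}\int_{|t|<(n')^{-0.45}}Q_{n',k'}(t)\,dt\,dp
   \le C(n')^{-0.4}\ln^{14}n' .$$
These bounds are summable over the fourth powers. As $Q_{n',k'}\ge0$, the
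integral over $t$ is $o(n^{-1/2})$ for almost every $p\in J$.
\end{proof}

\section{The limiting distribution of the whole codeword}
We begin with the obstruction. The lengths spread over about $\sqrt n$
values, so only a fraction of order $1/\sqrt n$ of the strings of a typical
length are likely to occur.

\begin{theorem}\label{Th:converse}
Let $p\ne\frac12$, and let $k_n\ge0$ be integers. If $d_n(k_n)\to0$, then
$k_n-\frac12\log_2n\to\infty$. If $k_n-\frac12\log_2n\to-\infty$, then
$d_n(k_n)\to1$.
\end{theorem}
\begin{proof}
Each value of $N_n$ comes from $O(1)$ values of $S_n$. The usual bound on
binomial probabilities gives
$\Prob(N_n=\ell)\le Cn^{-1/2}e^{-c(\ell-nH)^2/n}$. By Lemma~\ref{Lm:tail},
for each fixed $R>0$,
\begin{equation}\label{Eq:atoms}
\max_\ell\Prob(\Lambda_n=\ell)\le\frac C{\sqrt n},\qquad
\max_{\ell\ge nH+R\sqrt n}\Prob(\Lambda_n=\ell)
   \le\frac{Ce^{-cR^2}+o(1)}{\sqrt n}.
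\end{equation}

Fix $j$, and let $k=O(\ln n)$. Let $E$ be a set of messages with
$N_n-\Lambda_n\le j$, and let $\mathcal A$ be the set of their strings
$\strc_{n,k}$. A message $w\in E$, with codeword length $\ell(w)$, has
$\ell(w)>k+1$ and $2^{-\ell(w)}\le2^jL_p(w)$. We have
$\Prob(\strc_{n,k}\in\mathcal A)\ge\Prob(E)$, whereas
$$\Prob(\strf_{n,k}\in\mathcal A)
  \le\sum_{w\in E}2^{k+1-\ell(w)}\,\Prob(\Lambda_n=\ell(w)).$$
It follows that
\begin{equation}\label{Eq:lower}
d_n(k)\ge\Prob(E)\Big(1-2^{k+j+1}\max_{w\in E}\Prob(\Lambda_n=\ell(w))\Big).
\end{equation}

If $2^{k_n}=o(\sqrt n)$, take $E=\{N_n-\Lambda_n\le j\}$. Let $n\to\infty$
and then $j\to\infty$. By~(\ref{Eq:atoms}) and Lemma~\ref{Lm:tail}, we get
$d_n(k_n)\to1$.

If $2^{k_n}=O(\sqrt n)$ along a subsequence, take $j=1$ and
$$E=\{N_n-\Lambda_n\le1,\ N_n\ge nH+R\sqrt n+1\}.$$
Since $1-2^{\theta_n-2}\ge\frac12$, Corollary~\ref{Cor:length} and the
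central limit theorem give $\liminf\Prob(E)>0$. For a large fixed $R$, the
parenthesis in~(\ref{Eq:lower}) is eventually at least $\frac12$ along the
subsequence. So, $d_n(k_n)$ does not tend to 0.
\end{proof}

\begin{theorem}\label{Th:main}
For Lebesgue-almost every $p\in(0,1)$, and every sequence of integers
$k_n\ge0$,
$$d_n(k_n)\to0\qquad\mbox{if and only if}\qquad
   k_n-\tfrac12\log_2n\to\infty .$$
\end{theorem}
\begin{proof}
Necessity is in Theorem~\ref{Th:converse}. For sufficiency, take $p$ as in
Lemma~\ref{Lm:second}, and write $k=k_n$. Erasing a further bit cannot
increase total variation distance, so we may assume $2^k\le n$.

Fix $r$, and put $\varepsilon=q^r$. Let $U$ be uniform and independent of the
message, and let $\widetilde X_n=X_n+\varepsilon L_nU$. The joint density of
$(S_n,\widetilde X_n)$ is
$$f_s(x)={\bf 1}_{\{S_n(x)=s\}}\,(\psi_1+\varepsilon^{-1}\psi_0)(T^nx).$$
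That of $(S_n,\{2^k\widetilde X_n\})$, at $(s,y)$, is $\Pi_kf_s(2^{-k}y)$.
The sum $\sum_se^{\ii ts}f_s$ is a fixed linear combination of the two
versions of $G_n$. By Parseval's identity in $t$ and Lemma~\ref{Lm:second},
$$\sum_s\int_0^1\big|\Pi_kf_s-\Prob(S_n=s)\big|^2dx=o(n^{-1/2}).$$
By the Cauchy--Schwarz inequality, the corresponding $L^1$ distances have a
sum $o(1)$ over $|s-np|\le R\sqrt n$. The other values of $s$ contribute at
most $2\Prob(|S_n-np|>R\sqrt n)\le R^{-2}$. Since $R$ is arbitrary,
\begin{equation}\label{Eq:TV}
d_{\rm TV}\big((S_n,\{2^k\widetilde X_n\}),\ (S_n,U)\big)\to0 .
\end{equation}

We now return to the codeword. Let $\Psi(L,y)$ be the empty string if
$[y,y+L)$ contains an integer. Otherwise, let it be the digits after the
binary point of the shortest binary fraction in $[y,y+L)$, without the
terminal 1. Then
$$\strc_{n,k}=\Psi(2^kL_n,\{2^kX_n\}).$$
For $L\ge1$, the function $\Psi(L,\cdot)$ is constant. For $L<1$, it can
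change only when $y$ or $y+L$ crosses the dyadic grid whose spacing is in
$(L/2,L]$. It has at most $4/L$ jumps on the circle, and the points within
$\varepsilon L$ of a jump have measure at most $8\varepsilon$.
By~(\ref{Eq:TV}), replacing $X_n$ by $\widetilde X_n$ changes the string with
probability at most $8\varepsilon+o(1)$. A second use of~(\ref{Eq:TV}) gives
$$d_{\rm TV}\big(\strc_{n,k},\Psi(2^kL_n,U)\big)\le8\varepsilon+o(1).$$

Given its length $\ell$, the string $\Psi(L,U)$ is uniform on $\{0,1\}^\ell$.
Indeed, for $\ell\ge1$, rotation by $2^{-\ell}$ preserves both grids
$2^{-\ell}\Z$ and $2^{-\ell-1}\Z$. It therefore preserves the event that the
length is $\ell$, and it permutes the $2^\ell$ strings cyclically. So,
replacing every bit by a fresh fair bit preserves the law of
$\Psi(2^kL_n,U)$. The same operation turns $\strc_{n,k}$ into $\strf_{n,k}$,
and it does not increase total variation distance. By the triangle
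inequality, $d_n(k)\le16\varepsilon+o(1)$. Let $r\to\infty$.
\end{proof}

\section{Concluding remarks}
For almost every Bernoulli source, the uniformity of the arithmetic codeword
extends from its leading bits to all the bits before its terminal 1, once
slightly more than $\frac12\log_2n$ leading bits are erased. The threshold is
exact and does not involve $p$. Neither does the constant
$\frac12-\frac1{\ln2}$ in the mean length, when $\log_2(p/q)$ is irrational.
Both facts are finer forms of the robustness observed in~\cite{MR}.

Theorems~\ref{Th:local} and~\ref{Th:converse} cover every $p\ne\frac12$. The
sufficiency in Theorem~\ref{Th:main} is proved only for almost every $p$, and
the proof does not identify a particular value. The exceptional set is not
empty: at $p=\frac12$ the codeword is the message without its trailing zeros,
and $d_n(0)=0$. We do not know whether there is any other exception.

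\begin{thebibliography}{99}
\bibitem{BE} Borwein, P.\ and Erd\'elyi, T.\ (1995). {\em Polynomials and
Polynomial Inequalities}. Springer, New York.

\bibitem{DHS} Drmota, M., Hwang, H.-K.\ and Szpankowski, W.\ (2002). Precise
average redundancy of an idealized arithmetic coding. CERIAS Tech Report
2002-13, Purdue University.

\bibitem{Elias} Elias, P.\ (1972). The efficient construction of an unbiased
random sequence. {\em Ann.\ Math.\ Statist.} {\bf 43}, 865--870.

\bibitem{Garivier} Garivier, A.\ (2026). The exhaustive Peres transform:
extraction and universal coding. arXiv:2610.26396.

\bibitem{HH} Han, T.\ S.\ and Hoshi, M.\ (1997). Interval algorithm for
random number generation. {\em IEEE Trans.\ Inform.\ Theory} {\bf 43},
599--611.

\bibitem{Hayashi} Hayashi, M.\ (2008). Second-order asymptotics in
fixed-length source coding and intrinsic randomness. {\em IEEE Trans.\
Inform.\ Theory} {\bf 54}, 4619--4637.

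\bibitem{MR} Mahmoud, H.\ M.\ and Rivertz, H.\ J.\ (2025). Probabilistic
analysis of arithmetic coding showing its robustness. arXiv:2502.10935.

\bibitem{MY} Michelen, M.\ and Yakir, O.\ (2025). Limit law for root
separation in random polynomials. arXiv:2505.02723.

\bibitem{PS} Peres, Y.\ and Schlag, W.\ (2000). Smoothness of projections,
Bernoulli convolutions, and the dimension of exceptions. {\em Duke Math.\ J.}
{\bf 102}, 193--251.

\bibitem{Salem} Salem, R.\ (1963). {\em Algebraic Numbers and Fourier
Analysis}. Heath, Boston.

\bibitem{SZF} Shayevitz, O., Zamir, R.\ and Feder, M.\ (2006). Bounded
expected delay in arithmetic coding. arXiv:cs/0604106.

\bibitem{Solomyak} Solomyak, B.\ (1995). On the random series
$\sum\pm\lambda^n$ (an Erd\H{o}s problem). {\em Ann.\ of Math.} {\bf 142},
611--625.

\bibitem{Szpankowski} Szpankowski, W.\ (2000). Asymptotic average redundancy
of Huffman (and other) block codes. {\em IEEE Trans.\ Inform.\ Theory}
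{\bf 46}, 2434--2443.

\bibitem{Tao} Tao, T.\ (2022). Almost all orbits of the Collatz map attain
almost bounded values. {\em Forum Math.\ Pi} {\bf 10}, e12.

\bibitem{VKV} Visweswariah, K., Kulkarni, S.\ R.\ and Verd\'u, S.\ (1998).
Source codes as random number generators. {\em IEEE Trans.\ Inform.\ Theory}
{\bf 44}, 462--471.
\end{thebibliography}
\end{document}
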